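\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Mid}{mid}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diam}{diam}
\newcommand{\IR}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\algorithmicrequire}{\textbf{Initially:}}
\renewcommand{\algorithmicensure}{\textbf{In round $t\ge 1$:}}

\title{The Price of Continuity in Multidimensional Asymptotic Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study asymptotic consensus in $\IR^d$, $d\ge2$, over directed communication graphs that change from round to round.
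In nonsplit networks, the ExtremePoint and Centroid algorithms of Charron-Bost, F\"ugger, and Nowak reduce every component to an $\varepsilon$-fraction of its own initial range in $O(d\log\frac1\varepsilon)$ rounds, for any number of agents.
Both update rules are discontinuous.
We ask how fast a continuous algorithm can be.

We answer this question exactly for convex combination algorithms whose messages carry only positions and identifiers.
If the number of agents is large enough in terms of $d$ and $\varepsilon$, then the optimal worst-case convergence time of a continuous algorithm is the least $t$ with $(1-2^{1-d})^t\le\varepsilon$, which is about $2^{d-1}\ln\frac1\varepsilon$.
The lower bound holds even if agents know the size of the network and remember everything they have observed.
It is attained by an anonymous memoryless algorithm with a Lipschitz update rule.

For anonymous memoryless algorithms, the same bound already holds with a number of agents polynomial in $2^d$ and $\log\frac1\varepsilon$.
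For continuous coordinate-free rules that depend only on the set of received positions, the exact answer for large networks has $2^{-d}$ in place of $2^{1-d}$.
\end{abstract}

\section{Introduction}

Asymptotic consensus asks a group of agents to drive their positions to a common point in the convex hull of their starting points.
It underlies rendezvous and clock synchronization, as well as models of flocking and of opinion formation; see~\cite{CBFN} for references.
The standard solutions are convex combination algorithms, in which an agent repeatedly moves to a point in the convex hull of the positions it receives.
The basic dynamic setting is that of nonsplit networks, where in each round any two agents hear from a common agent.

In dimension one, the MidPoint algorithm~\cite{CBFNmid} halves the range of values in each round of a nonsplit network.
Charron-Bost, F\"ugger, and Nowak~\cite{CBFN} gave two generalizations to dimension~$d$, the ExtremePoint and the Centroid algorithm.
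They contract the range of each component by the factors $1-\frac1{2d}$ and $1-\frac1{d+1}$, respectively.
Convergence time is measured there by comparing every component with its own initial range.
The guarantee therefore does not depend on the units in which the components are expressed.

Both generalizations lose a property of MidPoint, namely continuity.
An agent that receives the positions $(0,0)$ and $(1,\eta)$ moves to their midpoint.
If it also receives $(\eta,2\eta)$, which for small $\eta$ is almost indistinguishable from $(0,0)$, then its new first component is close to $1/3$ under Centroid and close to $1/4$ under ExtremePoint.
An arbitrarily small sensing error can thus change a move by a constant fraction of the diameter.
This matters in particular because Centroid was proposed as a model of natural systems.
It also places both algorithms outside the convergence theories of Moreau~\cite{Mor05} and of Lorenz and Lorenz~\cite{LL10} for continuous update maps.

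The aim of this article is to determine the convergence time that can be achieved without such jumps.
We show that it is exponential in the dimension, for all convex combination algorithms whose messages carry only positions and identifiers.
The table gives, for $d\ge2$, the best factor by which an algorithm of each class can guarantee to shrink every component in $t$ rounds of a nonsplit network.
All the factors are exact.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
continuous algorithms & optimal factor & number of agents & lower bound\\
\hline
with identifiers and memory & $(1-2^{1-d})^t$ & $n\ge n_0(d,t)$ & Theorem~\ref{thm:main}\\
anonymous, with memory & $(1-2^{1-d})^t$ & $n\ge 2^{1+(d-1)t}$ & Theorem~\ref{thm:main}\\
anonymous, memoryless & $(1-2^{1-d})^t$ & $n\ge d\,2^{d-1}(t+1)^2$ & Theorem~\ref{thm:few}\\
set-based, coordinate-free & $(1-2^{-d})^t$ & $n\ge d^t+t$ & Theorem~\ref{thm:free}\\
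\hline
\end{tabular}
\end{center}

The matching upper bounds come from two versions of one algorithm, which we call MidSlice.
The main difficulty is in the lower bounds.
For a single round, repeatedly splitting a group of coinciding agents produces an agent that gets an exponentially small weight.
But this requires a very special configuration, and an algorithm could use its first rounds to leave such configurations for good.
We show that no continuous algorithm can do so.
Using Brouwer's fixed point theorem, we prove that the adversary can steer many agents to almost arbitrary points of a small ball at every time, while the one agent that everybody hears has small weight in every round.

Earlier lower bounds in this model do not force the number of rounds to grow with~$d$.
F\"ugger, Nowak, and Schwarz~\cite{FNS21} proved that no algorithm has a rate below $1/2$ when $n\ge3$.
Aab, Melnyk, and Schmid~\cite{AMS26} proved lower bounds tending to $1/\sqrt2$ on the contraction of the circumradius by coordinate-free, anonymous, memoryless algorithms.
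For such Euclidean measures, dimension-free rates are attained by MidExtremes~\cite{FN18} and by the continuous BallMidpoint algorithm~\cite{Mel26,AMS26}.
There is no conflict with our results: our slow executions start from very flat configurations, in which the range of one component is tiny compared with the diameter.
Our theorems concern the component-wise convergence time of~\cite{CBFN}, and not the Euclidean diameter or the asymptotic rate.
Smoothness of the update rule was used by Olshevsky and Tsitsiklis~\cite{OT11} to prove a lower bound of a different kind, quadratic in~$n$, for averaging on a fixed path.

Continuous choices of a point in a convex set are a classical subject, with the Steiner point~\cite{Sch14} and Shvartsman's Lipschitz modification of the centroid~\cite{Shv04} as examples.
MidSlice builds on the planar component-wise midpoint of~\cite{CBFN}, which also appears as a selector in~\cite{FS17}.
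Taking midpoints in one component after another is an idea of Mendes et al.~\cite{MHVG15}.
In the lower bound, we remove identifiers by Ramsey's theorem, as Frederickson and Lynch~\cite{FL87} did, and our induction hypothesis is a variant of Holszty\'nski's notion of a universal map~\cite{Hol67}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:midslice} presents MidSlice.
Section~\ref{sec:lower} proves the general lower bound.
Section~\ref{sec:memoryless} treats memoryless algorithms, including coordinate-free and amortized ones.
Section~\ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}

We use the round-based model of~\cite{CBFN}.
The set of agents is $[n]=\{1,\dots,n\}$, and $x_p(t)\in\IR^d$ is the position of agent $p$ after round~$t$.
Throughout, $d\ge2$.
Communication in round $t$ is described by a directed graph $G_t$ with all self-loops, in which $p$ has the set of in-neighbors $\In_p(t)$.
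We say that $p$ \emph{hears} these agents.
A graph is \emph{nonsplit} if any two agents have a common in-neighbor, and \emph{rooted} if it contains a rooted spanning tree.
Except in Section~\ref{sec:rooted}, the communication pattern $G_1,G_2,\dots$ is an arbitrary sequence of nonsplit graphs.
Our lower bounds use only graphs with a \emph{broadcaster}, that is, an agent that everybody hears.

\subsection{Continuous Convex Combination Algorithms}

In a \emph{convex combination algorithm}, agent $p$ receives in round $t$ the pairs $(q,x_q(t-1))$ for $q\in\In_p(t)$, and nothing else.
It then deterministically chooses
$$x_p(t)\in\hull\{x_q(t-1)\mid q\in\In_p(t)\}.$$
The choice may depend on $n$, $p$, $t$, and on all that $p$ has received so far.
Thus, for fixed $n$, $p$, and $\In_p(1),\dots,\In_p(t)$, the point $x_p(t)$ is a function of $x_p(0)$ and of the positions received from other agents in rounds $1,\dots,t$.
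These functions are defined for all values of their arguments.
The algorithm is \emph{continuous} if each of them is continuous.
No common modulus of continuity is required.

The algorithm is \emph{anonymous} if the functions do not depend on identifiers, so that the positions received in a round are used only as a multiset.
It is \emph{memoryless} if $x_p(t)$ depends on earlier rounds only through $x_p(t-1)$.
It is \emph{set-based} if $x_p(t)=F(S)$ for a fixed map $F$, where $S=\{x_q(t-1)\mid q\in\In_p(t)\}$.
A set-based algorithm is continuous whenever $F$ is continuous for the Hausdorff distance.
As in~\cite{AMS26}, it is \emph{coordinate-free} if $F$ commutes with translations, scalings, and orthogonal maps.
Centroid is set-based and coordinate-free.

\subsection{Convergence Time and Safeness}

Let $\delta_k(t)=\max_p x_{p,k}(t)-\min_p x_{p,k}(t)$ be the range of the $k$th component.
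It never increases.
For a given algorithm and number of agents, set
$$c(t)=\sup\frac{\delta_k(t)}{\delta_k(0)},$$
where the supremum is over all executions and all components with $\delta_k(0)>0$.
For $0<\varepsilon<1$, the worst case of the convergence time defined in~\cite{CBFN} is
$$T(\varepsilon)=\inf\{t\mid c(t)\le\varepsilon\}.$$

For a nonempty compact convex set $K$ and a vector $u$, let $m_K(u)$ and $M_K(u)$ be the minimum and the maximum of $\langle u,\cdot\rangle$ on~$K$.
We write $w_K=M_K-m_K$ and $\Mid_K=(m_K+M_K)/2$.
A point $x$ is \emph{$\alpha$-safe for $K$ in direction $u$} if
$$m_K(u)+\alpha\, w_K(u)\le\langle u,x\rangle\le M_K(u)-\alpha\, w_K(u).$$
An algorithm is \emph{$\alpha$-safe} if each new position is $\alpha$-safe, in the coordinate directions $e_1,\dots,e_d$, for the convex hull of the received positions.
In a round with a nonsplit graph, such an algorithm contracts each $\delta_k$ by the factor $1-\alpha$~\cite[Sections 3.1 and 4]{CBFN}.
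Hence it satisfies $c(t)\le(1-\alpha)^t$, and $T(\varepsilon)$ is at most
$$\tau(\alpha,\varepsilon)=\Big\lceil\log_{1/(1-\alpha)}\frac1\varepsilon\Big\rceil .$$
This number lies between $(\frac1\alpha-1)\ln\frac1\varepsilon$ and $\lceil\frac1\alpha\ln\frac1\varepsilon\rceil$.

\section{The MidSlice Algorithm}\label{sec:midslice}

We begin with the upper bounds.
The \emph{middle slice} of $K$ in direction $u$ is
$$K^u=\{x\in K\mid\langle u,x\rangle=\Mid_K(u)\}.$$
The algorithm takes middle slices repeatedly.
A slice is unstable when $K$ is thin in direction~$u$, so we average over directions with weights proportional to the width.

In the \emph{axial} version, let $U=\{e_1,\dots,e_d\}$.
In the \emph{spherical} version, let $U$ be the unit sphere.
In both, $\sigma$ is the uniform probability measure on~$U$.
Set $\Phi_j(\{x\})=x$ for all $j$, and for all other $K$ define
\begin{equation}\label{eq:phi}
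\Phi_0(K)=d\int\Mid_K(u)\,u\,\mathrm d\sigma(u),
\qquad
\Phi_{j+1}(K)=\frac{\int w_K(u)\,\Phi_j(K^u)\,\mathrm d\sigma(u)}{\int w_K(u)\,\mathrm d\sigma(u)} .
\end{equation}
In the axial version, $\Phi_0(K)$ is the center of the bounding box of~$K$.
In the spherical version, it is the Steiner point, which lies in~$K$~\cite{Sch14}.
The slice $K^u$ depends continuously on $u$ where $w_K(u)>0$.
The integrals therefore exist, by the continuity of $\Phi_j$ that is proved inductively in Lemma~\ref{lem:lip}.

\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\REQUIRE
\STATE $x_p\gets$ initial position of $p$
\ENSURE
\STATE send $x_p$ and receive $x_q$ for all $q\in\In_p(t)$
\STATE $K\gets\hull\{x_q\mid q\in\In_p(t)\}$
\STATE $x_p\gets\Phi_{d-2}(K)$ in the axial version; $x_p\gets\Phi_d(K)$ in the spherical version
\end{algorithmic}
\caption{MidSlice algorithm for agent $p$}
\end{algorithm}

For $d=2$, the axial version is the component-wise MidPoint algorithm.

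\begin{thm}\label{thm:upper}
Both versions of MidSlice are set-based convex combination algorithms.
Their update rules are Lipschitz for the Hausdorff distance, with a constant depending only on~$d$.
The axial version satisfies $c(t)\le(1-2^{1-d})^t$.
The spherical version is coordinate-free and satisfies $c(t)\le(1-2^{-d})^t$.
\end{thm}

That the spherical version is coordinate-free is immediate from~\eqref{eq:phi}.
The rest follows from the next two lemmas.

\begin{lem}\label{lem:lip}
Each map $\Phi_j$ is Lipschitz for the Hausdorff distance.
\end{lem}
\begin{proof}
We measure distances in the norm $\|x\|=\max_{u\in U}|\langle u,x\rangle|$.
The map $\Phi_0$ is $d$-Lipschitz.
Suppose that $\Phi_j$ is $\Lambda$-Lipschitz.
Let $K$ and $L$ have Hausdorff distance $h>0$, with $D=\diam K\ge\diam L$.
By induction on $i$, we have $m_K(u)\le\langle u,\Phi_i(K')\rangle\le M_K(u)$ for all $u\in U$ and $K'\subseteq K$, and likewise for~$L$.
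So any two values of $\Phi_j$ or $\Phi_{j+1}$ on subsets of $K$ or $L$ are within distance $D+h$.
If $h>D$, this is at most $2h$.
We may thus assume $h\le D$.

Let $w=\min(w_K,w_L)$, and consider $u\in U$ with $w(u)>0$.
For $x\in K^u$, pick $y\in L$ with $\|x-y\|\le h$.
Then $|\langle u,y\rangle-\Mid_L(u)|\le2h$.
Move $y$ towards a point of $L$ that is extreme in direction $\pm u$ on the other side of~$L^u$.
It reaches $L^u$ after at most a fraction $4h/w(u)$ of the way.
So $x$ is within $h+4hD/w(u)\le 5hD/w(u)$ of~$L^u$.
By symmetry, $K^u$ and $L^u$ have Hausdorff distance at most $5hD/w(u)$.

Put $z=\Phi_{j+1}(L)$.
Since $\int w_L\,(\Phi_j(L^u)-z)\,\mathrm d\sigma=0$, we have
\begin{align*}
\big(\Phi_{j+1}(K)-z\big)\int w_K\,\mathrm d\sigma
={}&\int w\,\big(\Phi_j(K^u)-\Phi_j(L^u)\big)\,\mathrm d\sigma\\
&+\int(w_K-w)\big(\Phi_j(K^u)-z\big)\,\mathrm d\sigma
-\int(w_L-w)\big(\Phi_j(L^u)-z\big)\,\mathrm d\sigma .
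\end{align*}
The first term has norm at most $5\Lambda hD$.
Since $|w_K-w_L|\le2h$, the other two together have norm at most $4hD$.
Finally, $\int w_K\,\mathrm d\sigma\ge D/d$.
This is clear in the axial version.
In the spherical version it follows from $w_K(u)\ge\langle u,v\rangle^2/D$, where $v$ joins two points of $K$ at distance~$D$.
Hence $\Phi_{j+1}$ is $d(5\Lambda+4)$-Lipschitz.
\end{proof}

\begin{lem}
In the axial version, $\Phi_{d-2}(K)$ lies in $K$ and is $2^{1-d}$-safe for $K$ in all directions of~$U$.
In the spherical version, $\Phi_d(K)$ lies in $K$ and is $2^{-d}$-safe for $K$ in all directions.
\end{lem}
\begin{proof}
A compact convex set in the plane contains the center of its bounding box~\cite[Lemma 5]{CBFN}.
Applied to the image of $K$ under $x\mapsto(\langle u,x\rangle,\langle v,x\rangle)$, this shows that $K^u$ meets~$K^v$.
So if $x$ is $\alpha$-safe for $K^u$ in direction $v$, with $0\le\alpha\le1$, then
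$$\langle v,x\rangle\ge(1-\alpha)\,m_{K^u}(v)+\alpha M_{K^u}(v)\ge(1-\alpha)\,m_K(v)+\alpha\Mid_K(v)=m_K(v)+\tfrac\alpha2\,w_K(v).$$
With the symmetric inequality, $x$ is $\frac\alpha2$-safe for $K$ in direction~$v$.
Safeness and membership in $K$ are preserved by averaging, and only directions of positive width contribute to~\eqref{eq:phi}.

Induction on $j$ now gives the following.
In the axial version, if at most $j+2$ components are non-constant on $K$, then $\Phi_j(K)$ lies in $K$ and is $2^{-j-1}$-safe.
The case $j=0$ is the planar fact above.
In the spherical version, if $\dim K\le j$, then $\Phi_j(K)$ lies in $K$ and is $2^{-j}$-safe.
The case $j=0$ is trivial.
\end{proof}

\section{The Lower Bound for Continuous Algorithms}\label{sec:lower}

Our main result is that neither identifiers nor memory allow a continuous algorithm to improve on MidSlice in large networks.

\begin{thm}\label{thm:main}
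For all $d\ge2$ and $t\ge1$ there is a number $n_0(d,t)$ such that every continuous convex combination algorithm for $n\ge n_0(d,t)$ agents satisfies
$$c(t)\ge(1-2^{1-d})^t .$$
For anonymous algorithms, $n\ge2^{1+(d-1)t}$ suffices.
\end{thm}

Taking $t=\tau(2^{1-d},\varepsilon)-1$ and using Theorem~\ref{thm:upper}, we obtain the optimal convergence time.

\begin{cor}\label{cor:time}
If $n$ is large enough in terms of $d$ and $\varepsilon$, then the least value of $T(\varepsilon)$ among continuous convex combination algorithms is $\tau(2^{1-d},\varepsilon)$.
\end{cor}

The plan of the proof is as follows.
We construct an execution inside the hyperplane $H=\IR^{d-1}\times\{0\}$ in which the geometry alone forces all relevant agents to give little weight to the current broadcaster.
We then raise the broadcasters slightly above~$H$.
By continuity their weights stay small, so the other agents approach their height slowly.

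Fix a continuous algorithm and a number $\alpha$ with $2^{1-d}<\alpha<1$.
Set $N=2^{d-1}$, and choose $\theta\in(0,\frac12)$ with
\begin{equation}\label{eq:theta}
2^{2-d}(1-\theta)<\alpha .
\end{equation}
From now on $|\cdot|$ is the Euclidean norm.
A \emph{ball} is a closed ball of positive radius in $H$, a \emph{box} is a product of balls, and interiors are relative to~$H$.

\subsection{Splitting a Group of Agents}

The first lemma produces a small weight in a single round.
In this section we need it only for $k=1$.

\begin{lem}\label{lem:split}
Let $s\in H$, let $\xi_1,\dots,\xi_k\in H\setminus\{s\}$, and let $\pi$ be a probability vector on~$[k]$.
Set $Y=\{y\in H^{N/2}\mid y_1=s\}$.
For $c\in[k]$, let $f_c\colon Y\to H$ be continuous with $f_c(y)\in\hull\{\xi_c,y_1,\dots,y_{N/2}\}$.
Suppose that the point $f_c(s,\dots,s)$ of the segment $[\xi_c,s]$ gives weight at most $\beta$ to~$s$.

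Then for every $\gamma>0$ there are $y\in Y$, with all entries within $\gamma$ of $s$, and an index $i$ such that:
\begin{enumerate}
\item $y$ has exactly $d-1$ distinct entries, and the value $y_i$ occurs only once;
\item for each $c$, these $d-1$ points together with $\xi_c$ are affinely independent;
\item the barycentric coordinates $\omega_c$ of $f_c(y)$ at the vertex $y_i$ satisfy $\sum_c\pi_c\,\omega_c\le2^{2-d}\beta+\gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $\dim H=d-1$, there are linearly independent unit vectors $v_1,\dots,v_{d-2}\in H$ whose span contains none of the vectors $\xi_c-s$.
We start from $y=(s,\dots,s)$ and perform $d-2$ steps.
After $j$ steps, $y$ will have $j+1$ distinct entries, with affine hull $s+\operatorname{span}(v_1,\dots,v_j)$.
One of them, $g$, is marked and occurs $2^{d-2-j}$ times.
Let $\beta_j$ be the $\pi$-average of the barycentric coordinates of the points $f_c(y)$ at~$g$.
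Initially $g=s$ and $\beta_0\le\beta$.

For the next step, move half of the entries equal to $g$ to $g'=g+\eta v_{j+1}$, where $\eta>0$.
Choose a half that does not contain~$y_1$.
The distinct entries and $\xi_c$ remain affinely independent.
As $\eta\to0$, the point $f_c(y)$ tends to its previous value.
Its barycentric coordinates lie in $[0,1]$, and any limit point of them represents that previous value.
By uniqueness of this representation, the sum of the coordinates at $g$ and $g'$ tends to the previous coordinate at~$g$.
So for some $\eta\le\gamma/d$, one of $g$ and $g'$ has average coordinate at most $\beta_j/2+\gamma/d$.
Mark that one.
After $d-2$ steps, the marked entry is the required~$y_i$.
\end{proof}

\subsection{Steering a Single Agent}

We next study one agent that hears $N$ new agents in each round.
For the moment, we place those agents freely.

An \emph{$r$-schedule} is an increasing sequence of $rN+1$ agents.
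The last one is the \emph{observer}.
The others form $r$ consecutive blocks of length~$N$.
In round $j$ the observer hears itself and the $j$th block, whose members occupy the \emph{slots} $1,\dots,N$ in increasing order.
An \emph{$r$-run} is a tuple
$$z=(o_0,y^1,\dots,y^r)\in H^{1+rN},$$
where $o_0$ is the initial position of the observer and $y^j\in H^N$ lists the positions it receives in round~$j$.
For a given schedule, the observer's later positions $o_1(z),\dots,o_r(z)\in H$ are continuous functions of~$z$.
Deleting the last block gives an $(r-1)$-schedule with the same functions $o_1,\dots,o_{r-1}$.

Slot $i$ is \emph{light in round $j$} if every representation of $o_j$ as a convex combination of $o_{j-1},y^j_1,\dots,y^j_N$ gives $y^j_i$ a coefficient less than~$\alpha$.
Since the set of coefficient vectors is compact, lightness persists under all sufficiently small perturbations of~$z$, including those that leave~$H$.

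Round $j$ is a \emph{two-point round} if the first $N/2$ entries of $y^j$ equal $o_{j-1}$ and the other $N/2$ equal a common point~$u_j$.
We will give each round a type, which declares one of these two points the \emph{anchor} $s_j$ and the other the \emph{free point}~$\xi_j$:
$$\text{type I: } (s_j,\xi_j)=(o_{j-1},u_j),\qquad\qquad\text{type II: } (s_j,\xi_j)=(u_j,o_{j-1}).$$
The broadcaster of round $j$ will be near the anchor.
We will also choose balls $O_0,\dots,O_t$ for the observer and balls $W_1,\dots,W_t$ for the anchors, with
\begin{equation}\label{eq:balls}
W_j\subseteq\inter O_{j-1}\qquad\text{and}\qquad W_j\cap O_j=\emptyset .
\end{equation}
Given these choices, a run is \emph{plain} if $o_0\in O_0$ and each of its rounds $j$ is a two-point round with
$$u_j\in O_{j-1},\qquad s_j\in W_j,\qquad o_j\in O_j,\qquad |o_j-s_j|\ge\theta\,|\xi_j-s_j| .$$
The plain $r$-runs form a compact set.
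In a plain run, $\xi_j\ne s_j$ by~\eqref{eq:balls}, and the anchor has weight at most $1-\theta$.

Finally, for $i=(i_1,\dots,i_r)\in[N]^r$, consider all $r$-runs in which, for every $j$, we have $y^j\in O_{j-1}^N$ and slot $i_j$ is light in round~$j$.
Let $R(i)$ be the closure of the set of the resulting tuples $(y^1_{i_1},\dots,y^r_{i_r},o_r)$.
Both $R(i)$ and the set of plain runs depend on the schedule.

\begin{prop}\label{prop:steer}
If $n$ is large enough in terms of $d$ and $t$ alone, then there are a set $J$ of at least $2N^t$ agents, types for the rounds, balls satisfying~\eqref{eq:balls}, and vectors $i^r\in[N]^r$, such that the following holds for $0\le r\le t$ and every $r$-schedule in~$J$.
\begin{description}
\item[P1] For all $(s_1,\dots,s_r)\in W_1\times\dots\times W_r$ and every continuous map $\varphi\colon H^{1+rN}\to O_r$, there is a plain $r$-run $z$ with these anchors and with $o_r(z)=\varphi(z)$.
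\item[P2] $W_1\times\dots\times W_r\times O_r\subseteq R(i^r)$.
\end{description}
\end{prop}

Property P2 is the one needed for Theorem~\ref{thm:main}.
Property P1 with constant $\varphi$ says that plain runs reach every point of~$O_r$.
General maps $\varphi$ are needed for the induction.

\begin{proof}
We construct the objects by induction on $r$, starting with $J=[n]$ and any ball~$O_0$.
For $r=0$, P1 follows from Brouwer's theorem and P2 is trivial.
Both properties, for a given $r$, persist when $J$, the balls $W_j$, or the ball $O_r$ are replaced by smaller ones.
We will twice use the following fact: given finitely many closed sets, every box has a sub-box that is contained in or disjoint from each of them.
Assume that everything has been constructed up to $r-1$.

\medskip
\emph{Step 1: the type of round $r$.}
Choose a ball $A\subseteq\inter O_{r-1}$ and a point $b\in\inter O_{r-1}$ outside~$A$.
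Fix an $r$-schedule in~$J$.
If an $(r-1)$-run $z$ is followed by a two-point round with $u_r=u\ne o_{r-1}(z)$, then the observer moves a fraction $\lambda(z,u)\in[0,1]$ of the way to~$u$.
The function $\lambda$ is continuous.
Let $Q$ be the set of tuples $(s_1,\dots,s_{r-1},o_{r-1})$ that come from plain runs $z$ with $o_{r-1}\in A$ and $\lambda(z,b)\ge\frac12$.
It is compact.

Shrink the box $W_1\times\dots\times W_{r-1}\times A$ so that, for every $r$-schedule in $J$, it is contained in $Q$ or disjoint from~$Q$.
This colors the $(rN+1)$-element subsets of $J$ with two colors.
By Ramsey's theorem, shrink $J$ so that only one color occurs.
Give round $r$ type~I in the case of containment, and type~II otherwise.

By uniform continuity, there is a ball $B\subseteq\inter O_{r-1}$ centered at $b$ and disjoint from $A$ such that
\begin{equation}\label{eq:B}
|\lambda(z,u)-\lambda(z,b)|\le\tfrac12-\theta
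\end{equation}
for all $u\in B$, all $r$-schedules in $J$, and all plain $(r-1)$-runs $z$ that end in~$A$.
Put $(C,C')=(A,B)$ for type~I and $(C,C')=(B,A)$ for type~II.
Let $a$ and $a'$ be the centers of $C$ and~$C'$.
Choose a ball $W_r\subseteq C$ centered at $a$ and a ball $O_r$ centered at $a+\theta(a'-a)$, so small that they are disjoint and
\begin{equation}\label{eq:far}
s+(y-s)/\theta\in C'\qquad\text{for all }s\in W_r,\ y\in O_r .
\end{equation}

\medskip
\emph{Step 2: property P1.}
Fix a schedule, anchors $s_1,\dots,s_r$, and a map~$\varphi$.
Write $s=s_r$.
We consider a continuous family of $r$-runs $z(\zeta)$ whose last round is a two-point round with anchor $s$ and free point $\xi(\zeta)$.
\begin{itemize}
\item For type I, the definition of $Q$ gives a plain $(r-1)$-run $z_0$ with anchors $s_1,\dots,s_{r-1}$ that ends at $s$ and has $\lambda(z_0,b)\ge\frac12$.
The parameter $\zeta$ ranges over $O_{r-1}$, and $z(\zeta)$ extends $z_0$ with $u_r=\zeta$.
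Thus $\xi(\zeta)=\zeta$.
\item For type II, the parameter $\zeta$ ranges over all $(r-1)$-runs, and $z(\zeta)$ extends $\zeta$ with $u_r=s$.
Thus $\xi(\zeta)=o_{r-1}(\zeta)$.
\end{itemize}
Let $\rho>0$ be the distance from $s$ to $O_r$, and define the continuous maps
$$\mu(\zeta)=\frac{|o_r(z(\zeta))-s|}{\max(|\xi(\zeta)-s|,\rho)}\in[0,1],
\qquad
\psi(\zeta)=s+\frac{\varphi(z(\zeta))-s}{\max(\mu(\zeta),\theta)} .$$
By~\eqref{eq:far}, $\psi(\zeta)$ lies on a segment from $s$ to a point of $C'$, and hence in~$O_{r-1}$.
There is therefore a parameter $\zeta$ with $\xi(\zeta)=\psi(\zeta)$.
For type~I this is Brouwer's theorem.
For type~II it is P1 for $r-1$, which also lets us take $\zeta$ plain with anchors $s_1,\dots,s_{r-1}$.

For this $\zeta$ we have $|\xi-s|\ge\rho$, and so $o_r=s+\mu\,(\xi-s)$.
Suppose that $\mu<\theta$.
Then $\xi\in C'$ by~\eqref{eq:far}.
For type~I, this means $\xi\in B$, and~\eqref{eq:B} gives $\mu=\lambda(z_0,\xi)\ge\theta$.
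For type~II, it means that $\zeta$ ends in $A$, so $\lambda(\zeta,b)<\frac12$, and~\eqref{eq:B} gives $\mu=1-\lambda(\zeta,s)\ge\theta$.
Both are contradictions.
Thus $\mu\ge\theta$, and the equation $\xi=\psi$ becomes $o_r=\varphi(z(\zeta))$.
The run $z(\zeta)$ is plain, which proves~P1.

\medskip
\emph{Step 3: property P2.}
Take a plain $r$-run.
We modify $y^r,y^{r-1},\dots,y^1$ in this order.
When $y^j$ is treated, the first $j$ rounds are still those of the plain run.
Apply Lemma~\ref{lem:split} with $k=1$ and $\beta=1-\theta$ to $o_j$, viewed as a function of the $N/2$ entries of $y^j$ that lie at the anchor.
The hull condition of the lemma holds because $o_{j-1}$ is either the free point or the anchor, and one entry stays at the anchor.
By~\eqref{eq:theta}, an arbitrarily small change of these entries makes one of their slots light in round~$j$.
A small enough change keeps them in $O_{j-1}$ and preserves the lightness already obtained in later rounds.

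Hence the tuple $(s_1,\dots,s_r,o_r)$ of any plain run lies in the closed set $\bigcup_i R(i)$.
By P1, this union contains the box $W_1\times\dots\times W_r\times O_r$.
Shrink the box so that it is contained in or disjoint from each $R(i)$, for every $r$-schedule in~$J$.
For each schedule, it then lies in some $R(i)$.
Color the schedule with such an~$i$.
By Ramsey's theorem, shrink $J$ so that only one color $i^r$ occurs.
This proves~P2.

\medskip
We applied Ramsey's theorem $2t$ times, to subsets of size at most $tN+1$ and with at most $N^t$ colors.
So $|J|\ge2N^t$ can be ensured once $n$ exceeds a bound that depends only on $d$ and~$t$.
\end{proof}

For an anonymous algorithm, all $r$-schedules give the same functions~$o_j$.
Ramsey's theorem is then not needed, and P1 and P2 hold with $J=[n]$ for any $n>tN$.

\subsection{Proof of Theorem~\ref{thm:main}}

We now assemble many runs into one execution.

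\medskip
\emph{The communication pattern.}
Each agent gets a \emph{level} in $\{0,\dots,t\}$.
We start with an agent $p^*$ of level $t$ and with broadcasters $b_1,\dots,b_t$, where $b_j$ has level $j-1$.
Recursively, each agent $p$ of level $r$ gets $N-1$ new \emph{children} of level $j-1$, for every $j\in[r]$.
In round $j\le r$, agent $p$ hears itself, the broadcaster $b_j$ in slot $i^r_j$, and these children in the other slots.
In a round $j$ with $r<j\le t$, it hears only itself and~$b_j$.
Every graph thus has a broadcaster.

An agent of level $r$ and its descendants number $N^r$, so we have used at most $2N^t$ agents.
We take their identifiers from $J$ in order of increasing level.
Within level $j-1$, first come the children whose slot precedes that of $b_j$ for their parent, then $b_j$, and then the other children.
Each of the two groups is sorted by slot.
An agent of level $r$ is then the observer of an $r$-schedule in $J$, with the intended slots.
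All remaining agents start anywhere in $H$ and hear only themselves and the broadcasters.

\medskip
\emph{An execution in $H$.}
To each of the constructed agents $p$, of level $r$, we assign a nonempty open set $V_p\subseteq O_r$ that is meant to contain $x_p(r)$.
We begin with $V_{p^*}=\inter O_t$ and $V_{b_j}=\inter W_j$, and treat the agents in order of decreasing level.

Let $p$ have level~$r$.
By P2, there is a run for its schedule with $o_r\in V_p$ such that, for all $j\le r$, we have $y^j\in O_{j-1}^N$, slot $i^r_j$ is light in round $j$, and the entry in this slot lies in~$V_{b_j}$.
Set $x_p(0)=o_0$.
Lightness and the condition $o_r\in V_p$ persist when the entries of $y^1,\dots,y^r$ vary in small open neighborhoods.
For $j\le r$, intersect $V_{b_j}$ with the neighborhood of its entry.
For each child $q$ of $p$ of level $j-1$, let $V_q$ be the intersection of $\inter O_{j-1}$ with the neighborhood of its entry.
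All these sets are nonempty and open.

A set $V_p$ is defined or changed only by agents of higher level, and so it is final when $p$ is treated.
Consider the execution from the initial positions just chosen.
By induction on $r$, every agent $p$ of level $r$ satisfies $x_p(r)\in V_p$, and the slot of $b_j$ is light for $p$ in each round $j\le r$.

\medskip
\emph{Leaving $H$.}
Add $\eta e_d$ to the initial positions of the broadcasters and of all their descendants.
For a fixed communication pattern, the execution depends continuously on the initial positions.
So for small $\eta>0$, the slots of the broadcasters remain light.
We have $\delta_d(0)=\eta$.

Call $\eta-x_{p,d}(j)$ the \emph{depth} of $p$ at time~$j$.
By induction on $j$, a raised agent of level at least $j$ has depth $0$ at time $j$, since in round $j$ it hears only raised agents of level at least $j-1$.
Moreover $b_t$ hears only itself in round $t$, and so has depth $0$ at time~$t$.

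Now let $p$ be $p^*$ or one of its descendants, of level at least~$j$.
In round $j$ it puts total weight more than $1-\alpha$ on itself and its children of level $j-1$.
By induction on $j$, its depth at time $j$ is at least $(1-\alpha)^j\eta$.
Comparing $p^*$ with $b_t$ gives $\delta_d(t)\ge(1-\alpha)^t\,\delta_d(0)$.

The required number of agents does not depend on $\alpha$, and it is $2N^t$ for anonymous algorithms.
Letting $\alpha$ decrease to $2^{1-d}$ completes the proof.\qed

\section{Memoryless Algorithms}\label{sec:memoryless}

The number $n_0(d,t)$ comes from Ramsey's theorem and is very large.
In this section we first show that far fewer agents suffice against anonymous memoryless algorithms.
We then determine the additional cost of having no common coordinate system, and the effect of amortization.

\subsection{Smaller Networks}

\begin{thm}\label{thm:few}
Every continuous, anonymous, memoryless convex combination algorithm for $n\ge d\,2^{d-1}(t+1)^2$ agents satisfies $c(t)\ge(1-2^{1-d})^t$.
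\end{thm}

For example, against such algorithms, Corollary~\ref{cor:time} with $\varepsilon=\frac12$ holds as soon as $n\ge d\,8^{d-1}$.
The saving comes from letting all observers of a round share the group that is split.
The weight of the broadcaster is then small only on average, which is enough.

\begin{proof}
We keep $\alpha$, $\theta$, and $N$, and take the types and balls of Proposition~\ref{prop:steer}.
They exist by the remark following its proof.
For $y\in(\IR^d)^N$, let $F_r(y)$ be the new position in round $r$ of an agent that is at $y_1$ and hears $N$ other agents at $y_1,\dots,y_N$.

\medskip
\emph{A layered network.}
We construct finite sets of nodes $L_t,L_{t-1},\dots,L_0$, where $L_t=\{c^*\}$.
Each node of $L_r$, $r\ge1$, has a parent in $L_{r-1}$ for each of the $N$ slots, and $d$ distinct parents in all.
One node $\ell_r\in L_{r-1}$ is a parent of every node of $L_r$, in a single slot $i_r$ that is the same for all of them.
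A placement of the nodes of $L_r$ in $H$ determines placements of $L_{r+1},\dots,L_t$: a node of $L_j$ is placed at the value of $F_j$ on the positions of its parents.

Call a placement of $L_r$ \emph{regular} if the $d$ parents of each node of $L_{r+1},\dots,L_t$ are at affinely independent positions.
Each such node $c$ then has barycentric coordinates $\omega(c,c')$ with respect to its parents~$c'$.
Set $\omega(c,c')=0$ for all other~$c'$.
Define
$$\pi_t(c^*)=1,\qquad
\pi_{j-1}(\ell_j)=0,\qquad
\pi_{j-1}(c')=\sum_{c\in L_j}\pi_j(c)\,\omega(c,c')\quad\text{for }c'\in L_{j-1}\setminus\{\ell_j\},$$
and let $\Pi_r=\sum_{c\in L_r}\pi_r(c)$.
The regular placements of $L_r$ form an open set, on which $\pi_r$ is continuous.

We claim that the layers can be built so that each $L_r$ has a regular placement in $O_r$ with $\Pi_r\ge(1-\alpha)^{t-r}$.
This is trivial for $r=t$.
Let $X$ be such a placement of $L_r$, with $r\ge1$, and fix $s\in W_r$.
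By P1 and memorylessness, each $c\in L_r$ has a free point $\xi_c\in O_{r-1}\setminus\{s\}$ such that a two-point round $r$ with anchor $s$ leads to $X_c$ and gives $s$ weight at most $1-\theta$.
Apply Lemma~\ref{lem:split} to the slots at the anchor, for all $c$ at once, with the probability vector $\pi_r/\Pi_r$.

Let $L_{r-1}$ consist of one node at $\xi_c$ for each $c\in L_r$, and of one node at each of the $d-1$ distinct entries of the vector $y$ given by the lemma.
The node at $\xi_c$ is the parent of $c$ in the slots of the free point.
The parents in the other slots are given by~$y$, and $\ell_r$ is the node at~$y_i$.
As $\gamma\to0$, the induced placement of $L_r$ tends to~$X$.
So for small $\gamma$, the placement of $L_{r-1}$ is regular and lies in~$O_{r-1}$.
Moreover,
$$\Pi_{r-1}=\sum_{c\in L_r}\pi_r(c)\big(1-\omega(c,\ell_r)\big)\ge(1-\alpha)^{t-r+1}$$
for small $\gamma$, by the lemma, the continuity of $\pi_r$, and the strict inequality~\eqref{eq:theta}.
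This proves the claim, with $|L_r|=1+(d-1)(t-r)$.

\medskip
\emph{Leaving $H$.}
Replace each node by a \emph{low} and a \emph{high} copy.
High copies have high parents.
Low copies have low parents, except that they use the high copy of~$\ell_r$.
Put the low copies of $L_0$ at the placement from the claim, and the high copies at the same points shifted by~$\eta e_d$.
For $\eta=0$, both copies of every node are at the position of that node.
For small $\eta>0$, the barycentric coordinates are therefore still defined, and they tend to the $\omega(c,c')$ as $\eta\to0$.

All high copies have depth $0$, and the low copies of $L_0$ have depth~$\eta$.
By the definition of the $\pi_j$, the depth of the low copy of $c^*$, divided by $\eta$, tends to $\Pi_0\ge(1-\alpha)^t$.

\medskip
\emph{The execution.}
For each copy $c$, say in layer $r$, take $N$ agents $(c,1),\dots,(c,N)$.
Let $c_r=c$, and let $c_{j-1}$ be the parent of $c_j$ in slot~$1$.
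These agents start at the position of~$c_0$.
In round $j\le r$, each of them hears itself and, for every slot $l$, the agent $(c',l)$, where $c'$ is the parent of $c_j$ in slot~$l$.
By induction, they are at the position of $c_j$ at time~$j$.

Let $b_j$ be the agent with index $i_j$ of the high copy of~$\ell_j$.
All agents of layers $r\ge j$ hear $b_j$ in round~$j$.
Let every other agent hear only itself and $b_j$ in that round, and let unused agents start in~$H$.
The number of agents used is
$$2N\sum_{r=0}^t|L_r|=N(t+1)\big(2+(d-1)t\big)\le d\,2^{d-1}(t+1)^2 .$$
Comparing the two copies of $c^*$ gives $c(t)\ge(1-\alpha)^t$.
Now let $\alpha$ decrease to~$2^{1-d}$.
\end{proof}

\subsection{Coordinate-Free Algorithms}

The spherical version of MidSlice is about twice as slow as the axial one.
This loss is unavoidable.

\begin{thm}\label{thm:free}
Every continuous, set-based, coordinate-free convex combination algorithm for $n\ge d^t+t$ agents satisfies $c(t)\ge(1-2^{-d})^t$.
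\end{thm}
\begin{proof}
Let $F$ be the update rule, and now let $2^{-d}<\alpha<\frac12$.
By symmetry, $F$ maps two points to their midpoint.
Lemma~\ref{lem:split} with $\beta=\frac12$ gives a set $S\subseteq H$ of $d$ affinely independent points and a vertex $g\in S$ whose barycentric coordinate in $F(S)$ is less than~$2\alpha$.
In particular $F(S)\ne g$.

Let $S_\eta$ be obtained from $S$ by replacing $g$ with the two points $g_\pm=g\pm\eta e_d$.
It is the vertex set of a $d$-simplex that is symmetric about~$H$.
So $g_+$ and $g_-$ have equal coordinates in $F(S_\eta)$.
As $\eta\to0$, their sum tends to the coordinate of $g$ in~$F(S)$.
Thus $g_+$ has coordinate less than $\alpha$ for all $\eta$ in some interval $(0,\eta_0]$.

Let $\nu_\eta$ be the unit normal of the facet opposite $g_+$ that points towards~$g_+$, and set
$$\kappa(\eta)=\frac{\langle\nu_\eta,\,g_+-F(S_\eta)\rangle}{|g_+-F(S_\eta)|}.$$
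This function is continuous and positive on $(0,\eta_0]$.
Its numerator is at most $2\eta$, and its denominator tends to $|g-F(S)|>0$.
Hence it takes all values in some interval $(0,\kappa_0]$.

In this proof, the depth of a point $y$ is~$-y_d$.
Suppose that $y$ has positive depth and that $s\in H$ satisfies $-y_d/|s-y|\le\kappa_0$.
Choose $\eta$ such that $\kappa(\eta)$ equals this ratio.
There is then a similarity that maps $g_+$ to $s$, the point $F(S_\eta)$ to $y$, and the direction $\nu_\eta$ to~$e_d$.
It maps the other $d$ vertices to a set $P$ of points of equal depth, and $F(P\cup\{s\})=y$.
Since $s$ has coordinate less than $\alpha$, the depth of $P$ is positive and at most $1/(1-\alpha)$ times that of~$y$.

We build a $d$-ary tree of points, whose root $-e_d$ is on level~$t$.
Given level $r$, choose $s_r\in H$ so far away that the previous paragraph applies to all points $y$ of that level.
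The children of $y$ are the points of the corresponding set~$P$.
The $d^t$ leaves, on level $0$, have depth at most $(1-\alpha)^{-t}$.

Put an agent at each leaf, and represent each inner node by the agent that represents its first child.
Take $t$ further agents $b_1,\dots,b_t$.
In round $r$, the representative of a node of level $r$ hears the representatives of its children and~$b_r$.
Every other agent hears only itself and~$b_r$.
Each map $x\mapsto(x+s_j)/2$ is a bijection of $H$, so we can start $b_r$ in $H$ at a point from which it reaches $s_r$ at time $r-1$.
Unused agents also start in~$H$.

At time $t$, the representative of the root is at $-e_d$ and $b_t$ is in~$H$.
Thus $\delta_d(t)\ge1$, while $\delta_d(0)\le(1-\alpha)^{-t}$.
Now let $\alpha$ decrease to~$2^{-d}$.
\end{proof}

\subsection{Rooted Network Models}\label{sec:rooted}

The \emph{amortized version}~\cite{CBFNmid,CBFN} of a set-based algorithm relays positions for $n-1$ rounds and then applies the update rule once to all the positions gathered.
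It thus runs the original algorithm on products of $n-1$ communication graphs.

\begin{cor}
Let $\tau=\tau(2^{1-d},\varepsilon)$ and $n\ge d\,2^{d-1}\tau^2$.
In the network model of all rooted graphs, the least worst-case convergence time among amortized versions of continuous set-based convex combination algorithms is $(n-1)\,\tau$.
\end{cor}
\begin{proof}
A product of $n-1$ rooted graphs is nonsplit~\cite[Proposition 2]{CBFN}.
So by Theorem~\ref{thm:upper}, the amortized axial MidSlice algorithm needs at most $(n-1)\tau$ rounds.

Conversely, the graphs in the proof of Theorem~\ref{thm:few} are transitive, because an agent that is heard by another agent hears only itself and the broadcaster.
Repeating such a graph $n-1$ times therefore gives the same graph as product.
Theorem~\ref{thm:few} with $t=\tau-1$ now shows that $\tau-1$ updates do not suffice.
\end{proof}

The Amortized Centroid algorithm needs only $O(nd\log\frac1\varepsilon)$ rounds in the same model~\cite{CBFN}.

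\section{Conclusion}\label{sec:conclusion}

We determined the optimal component-wise convergence time of continuous convex combination algorithms in large nonsplit networks, when agents exchange only positions and identifiers.
It is about $2^{d-1}\ln\frac1\varepsilon$, and about $2^d\ln\frac1\varepsilon$ for set-based coordinate-free rules.
Within this class of algorithms, discontinuities like those of ExtremePoint and Centroid are therefore necessary for any bound that is polynomial in the dimension and independent of the number of agents.

Our bounds leave open what continuous algorithms can achieve with arbitrary auxiliary messages.
They also leave open the exact answer in small networks, where plain averaging is $\frac1n$-safe and beats the bound for $n<2^{d-1}$.

\end{document}
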